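# Learning Policies Robust to Fake Users under Adversarial Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that personalizes its decisions controls neither the contexts it faces nor the honesty of its feedback. Ideally, one algorithm would have logarithmic regret when feedback is genuine and $\sqrt T$ regret when it is arbitrary. For general policy classes, known guarantees of this kind require every competing policy to be worse on average in every round, which fails once an adversary picks the contexts. We remove this requirement. For any class of $N$ policies with $K$ actions and policy eluder dimension $d$, our algorithm has regret $O(\sqrt{KT\log N})$ on every input. If the best action leads by $\Delta$ in all but $F$ rounds, its regret is $O(R+\sqrt{RF})$, where $R=Kd\log N\log T/\Delta$. The algorithm knows neither $\Delta$ nor $F$. A matching lower bound shows that $R$ is optimal up to a constant factor in the worst case over classes. As a consequence, one algorithm for sleeping bandits achieves both logarithmic stochastic regret and $\sqrt T$ adversarial regret against the best ranking, with polynomial dependence on the number of arms. The algorithm uses a convex regularizer whose components resemble the multi-level product-ordering graphs of Golrezaei, Manshadi, Schneider, and Sekar.

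**Key words:** contextual bandits, sleeping bandits, best of both worlds, fake users, eluder dimension

## 1. Introduction

Consider a retailer that recommends one in-stock product to each visitor. A natural policy fixes a ranking and recommends the highest-ranked available product. Availability is driven by suppliers and competitors, so there is little reason to model it as independent and identically distributed. Feedback may also be unreliable, because some visitors are paid to distort it. The same two difficulties arise whenever a policy maps an uncontrolled context to an action.

For the ranking example, Kleinberg et al. (2010) gave one algorithm with logarithmic regret for stochastic feedback and another with $\sqrt T$ regret for adversarial feedback. Without contexts, a single algorithm can deliver both guarantees (Bubeck and Slivkins 2012). Dann et al. (2023) extended this to policy classes, provided that each suboptimal policy loses a fixed amount in expectation in every round. An adversary who picks the contexts can postpone the first disagreement between two policies indefinitely, so that condition fails. This leads to our question: *can one algorithm be simultaneously optimal for genuine and for adversarial feedback when the contexts are adversarial in both cases?*

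**Summary of Contributions.** Let $d$ be the policy eluder dimension of the class (Section 3), and let $\Delta$ be the lead of the best action at each context.

1. We design the *Multi-Level Certificate (MLC)* algorithm. Its regret is $O(\sqrt{KT\log N})$ on every input and $O(Kd\log N\log T/\Delta)$ on stochastic inputs. An unknown number of fake users adds a term that grows as its square root (Theorem 2).
2. We construct classes on which every algorithm with worst-case regret at most $T^{2/3}$ has stochastic regret $\Omega(Kd\log N\log T/\Delta)$. Thus the whole product is necessary (Theorem 3).
3. For rankings of $n$ products under adversarial availability, MLC has adversarial regret $O(n\sqrt{T\log n})$ and stochastic regret $O(n^4\log n\log T/\Delta)$ (Corollary 1). Robustness has a price here: it forces regret $\Omega(n^2\log T/\Delta)$ on an instance where a non-robust algorithm achieves $O(n\log T/\Delta)$ (Theorem 1).

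**Ordering Graphs and Certificates.** An earlier multi-level method is the FORC algorithm of Golrezaei et al. (2020), which learns product rankings in a cascade model with fake users. FORC keeps $\log_2T$ levels. Each level stores its settled comparisons in a product-ordering graph, and level $\ell$ absorbs feedback from lower levels at weight $2^{-\ell}$. Firmly held comparisons are therefore tested rarely and revised slowly.

MLC likewise uses geometric levels, for an arbitrary policy class. Level $\ell$ keeps a short list of claims of the form "action $b$ is correct at context $x$," each doubted with probability at most about $2^{-\ell}$. Policies that contradict the list respond to feedback with a step size proportional to $2^{-\ell}$. The new step is to let each level choose its list by maximizing a convex score. A list can then be revised any number of times, while its total cost depends only on its maximum length.

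Section 2 discusses earlier work and Section 3 defines the problem. Section 4 identifies a cost that no robust algorithm avoids. Section 5 presents and analyzes MLC, Section 6 shows that it is optimal, and Section 7 concludes. Proofs omitted from the main text appear in full in the appendices.

## 2. Related Work

*Best of Both Worlds.* This line of work began with Bubeck and Slivkins (2012). We use the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021), in which regret is bounded by a quantity that regret itself controls. Gaillard et al. (2014) give a full-information precursor.

The closest result is that of Dann et al. (2023). They obtain adversarial regret $O(\sqrt{KT\log N})$ and stochastic regret $O(K\log N\log T/\Delta_{\rm pol})$, where $\Delta_{\rm pol}$ is a per-round gap between *policies*. For a deterministic context sequence, $\Delta_{\rm pol}=0$ as soon as another policy agrees with the best one in some round. Our gap is between *actions*. Results for linear contextual bandits, such as Kuroki et al. (2024), assume i.i.d. contexts. Running a separate learner for each context handles adversarial contexts, but its regret grows with their number, which is $2^n-1$ for rankings.

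*Learning with Corrupted Feedback.* Levels sampled at geometric rates originate with Lykouris et al. (2018). Golrezaei et al. (2020) combined them with ordering graphs and cross-learning in both directions. For linear rewards and adversarial contexts, Zhao et al. (2021) prove a gap-dependent bound in which the corruption enters multiplicatively. He et al. (2022) obtain additive dependence, using the corruption level or an estimate of it as an input. Wei et al. (2022) need no such input, but their bounds for contextual bandits contain a $\sqrt T$ term even without corruption. These works assume a reward model, whereas we assume only a policy class.

*Instance-Dependent Contextual Bandits.* The eluder dimension is due to Russo and Van Roy (2013). Foster et al. (2021) study a policy version and show that it obstructs logarithmic regret under adversarial contexts. The first part of our Theorem 1 follows their construction. Their algorithms assume stochastic rewards from a known regression class.

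*Sleeping Bandits.* Kleinberg et al. (2010) introduced the best-ranking benchmark. Kanade and Steinke (2014) showed that competing with it efficiently under adversarial losses would yield a PAC learner for DNF formulas. Efficient algorithms therefore restrict the input, for example to stochastic availability (Saha et al. 2020). Our results concern regret, and MLC is not computationally efficient.

## 3. Model

Let $\Pi$ be a known set of $N\ge2$ policies, each mapping contexts to actions. Write $\Pi(x)=\{\pi(x):\pi\in\Pi\}$ and $K=\max_x|\Pi(x)|$. Logarithms are natural unless a base is shown.

**Interaction and Regret.** There are $T\ge2$ rounds. In round $t$, the environment chooses a context $x_t$ and losses $c_t:\Pi(x_t)\to[0,1]$, possibly at random and depending on the history. The learner sees $x_t$, draws $a_t\in\Pi(x_t)$ with fresh randomness, and observes only $c_t(a_t)$. For $\pi\in\Pi$, define
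$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(c_t(a_t)-c_t(\pi(x_t))\big),\qquad M(\pi)=\mathbb E\sum_{t=1}^T\mathbb I\{a_t\ne\pi(x_t)\}.$$
The *worst-case regret* of an algorithm is the supremum of $\mathrm{Reg}_T(\pi)$ over environments and policies.

**Real and Fake Users.** Let $\Delta\in(0,1]$. An environment is *$(\Delta,F)$-stochastic* with optimal policy $\pi^\star\in\Pi$ if two conditions hold.

- Before $a_t$ is drawn, the environment secretly labels round $t$ as real or fake. At most $F$ rounds are fake.
- In a real round, conditionally on the history, the label, and $x_t$, the mean of $c_t(a)-c_t(\pi^\star(x_t))$ is at least $\Delta$ for every $a\in\Pi(x_t)\setminus\{\pi^\star(x_t)\}$.

Contexts are unrestricted in all rounds, and losses are unrestricted in fake rounds. The learner is not told $\Delta$, $F$, or whether the environment has this form.

**Complexity of the Class.** A sequence $(x_1,\pi_1),\dots,(x_m,\pi_m)$ is an *eluder sequence for* $\pi^\star\in\Pi$ if each $\pi_i\in\Pi$ agrees with $\pi^\star$ on $x_1,\dots,x_{i-1}$ and disagrees with it on $x_i$. We call $\pi_i$ the *witness* for $x_i$. The *policy eluder dimension* $d$ is the greatest length of such a sequence, over all $\pi^\star$.

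**Rankings.** In the sleeping bandit problem, a context is a nonempty set $S\subseteq[n]$ of available products. A policy is a ranking, and it selects its first product in $S$. Here $K\le n$, $N=n!$, and
$$d\le n(n-1)/2.\tag{1}$$
To see (1), associate the ordered pair $(\pi^\star(S_i),\pi_i(S_i))$ with step $i$ of an eluder sequence. The ranking $\pi_i$ reverses this pair. Every later witness agrees with $\pi^\star$ on $S_i$, so it does not reverse the pair. The pairs are therefore distinct, and all of them follow the order of $\pi^\star$.

## 4. The Price of Robustness under Adversarial Contexts

A robust learner must test each element of an eluder sequence separately.

**Theorem 1 (Cost of an Eluder Sequence).** *Suppose $\Pi$ has an eluder sequence of length $m\le T$ for $\pi^\star$, and let $\Delta\le1/8$. There is a $(\Delta,0)$-stochastic environment in which every algorithm with worst-case regret at most $W$ satisfies*
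$$\mathrm{Reg}_T(\pi^\star)\ge\frac{m}{20\Delta}\log\frac{\Delta\lfloor T/m\rfloor}{8W}.$$
*For rankings, this holds with $m=\lfloor n^2/4\rfloor$ in an environment where each product has i.i.d. losses.*

**(Proof Sketch).** Present the $m$ contexts in consecutive blocks. At the start of block $i$, the witness $\pi_i$ has lost nothing relative to $\pi^\star$. If the learner rarely tries its action in that block, an adversary can make this action the best one without being noticed. Appendix A gives the calculation.

In the ranking instance, every context contains one good and one bad product. The upper-confidence-bound rule of Kleinberg et al. (2010) plays each bad product $O(\log T/\Delta^2)$ times in expectation, for regret $O(n\log T/\Delta)$. For large $T$, a robust learner must instead pay for every good–bad *pair*. This motivates an algorithm organized around comparisons.

## 5. Unknown Fakeness Budget: Multi-Level Certificate (MLC) Algorithm

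MLC maintains a distribution $q$ over $\Pi$. We use the parameters
$$L=\lceil\log_2T\rceil,\qquad \Lambda=\log(3N),\qquad B=(d+1)L,\qquad \Gamma=KB\Lambda.$$
For $D\subseteq\Pi$, write $q(D)=\sum_{\pi\in D}q(\pi)$ and $H_D(q)=\sum_{\pi\in D}q(\pi)\log q(\pi)$.

**Certificates.** A *claim* is a pair $(x,b)$ with $b\in\Pi(x)$. Its *dissenters* are the policies in $D(x,b)=\{\pi:\pi(x)\ne b\}$. A *certificate* is a possibly empty sequence of claims in which each claim has a dissenter that dissents from no earlier claim. Every subsequence of a certificate is a certificate.

A certificate has at most $d+1$ claims. Indeed, let $\pi_1,\dots,\pi_m$ be the new dissenters of its claims. The policy $\pi_m$ agrees with the first $m-1$ claims, so $(x_i,\pi_i)_{i<m}$ is an eluder sequence for $\pi_m$.

**Example 1.** For rankings, the claim $(S,b)$ draws an edge from every other product in $S$ to $b$. A certificate is then a product-ordering graph, and its dissenters are the rankings that violate some edge. With three products, the claims $(\{1,2,3\},1)$ and $(\{2,3\},2)$ form a certificate from which every ranking except $(1,2,3)$ dissents.

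**Multi-Level Learning.** Define
$$f(y)=\begin{cases}y(\Lambda-\log y),&0\le y\le1,\\ \Lambda,&y\ge1.\end{cases}$$
Since $\Lambda>1$, this function is continuous, nonnegative, nondecreasing, and concave. The *score* of a claim at level $\ell\in[L]$ is
$$w_\ell(q;x,b)=\Lambda-\sum_{\pi\in D(x,b)}f\big(2^\ell q(\pi)\big).$$
Each level holds the certificate with the highest total score. We denote that score by
$$\Phi_\ell(q)=\max_{\text{certificates }\mathcal C}\ \sum_{(x,b)\in\mathcal C}w_\ell(q;x,b).$$
Only finitely many sets of dissenters exist, so $\Phi_\ell$ is a maximum of finitely many continuous convex functions. It is therefore continuous and convex, and $0\le\Phi_\ell\le(d+1)\Lambda$.

**Cross-Learning.** All levels act on one distribution through the regularizer
$$\psi(q)=\log N+H_\Pi(q)+\frac1B\sum_{\ell=1}^L\Phi_\ell(q),\qquad 0\le\psi\le2\Lambda.$$
Conclusions pass downward: since $f$ is nondecreasing, a claim with positive score at one level has positive score at all lower levels. Feedback passes upward: every observation reaches every level, but level $\ell$ gives its dissenters curvature proportional to $2^\ell$. This plays the role of the weight $2^{-\ell}$ in FORC. Unlike FORC, MLC never samples or eliminates a level explicitly.

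> **Algorithm 1: Multi-Level Certificate (MLC)**
>
> Set $U_1=1$. For $t=1,\dots,T$:
>
> 1. **Choose a distribution.** Set $\beta_t=\sqrt{KU_t/\Lambda}$. Let $q_t$ minimize $J_t(q)=\sum_{s<t}\langle q,\hat c_s\rangle+\beta_t\psi(q)$ over distributions on $\Pi$.
> 2. **Act.** Observe $x_t$, set $p_t(a)=q_t(\{\pi:\pi(x_t)=a\})$, and draw $a_t\sim p_t$.
> 3. **Estimate.** Set $\hat c_t(\pi)=c_t(a_t)\,\mathbb I\{\pi(x_t)=a_t\}/p_t(a_t)$.
> 4. **Update the rate.** Let $z_t=1-\max_ap_t(a)$. If $\beta_t<16B$, set $u_t=1$. Otherwise set $u_t=\min\{1,\,B(8z_t+1/T)\}$. Set $U_{t+1}=U_t+u_t$.

**Theorem 2 (Regret of MLC).** *In every environment and for every $\pi\in\Pi$,*
$$\mathrm{Reg}_T(\pi)\le\min\Big\{4\sqrt{K\Lambda T},\ \ 33\Gamma+12\sqrt{\Gamma M(\pi)}\Big\}.\tag{2}$$
*In every $(\Delta,F)$-stochastic environment,*
$$\mathrm{Reg}_T(\pi^\star)\le\frac{210\,\Gamma}{\Delta}+34\sqrt{\frac{\Gamma F}{\Delta}}.\tag{3}$$
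*Here $\Gamma=O(Kd\log N\log T)$.*

**Proof of Theorem 2.** We start from the standard decomposition for follow-the-regularized-leader. Define the *stability cost* of round $t$ by
$$S_t=\max_q\Big\{\langle q_t-q,\hat c_t\rangle-\big(J_t(q)-J_t(q_t)\big)\Big\}.$$
The four lemmas below are proved in Appendix B.

**Lemma 1 (Regret Decomposition).** *Every $q_t$ has full support. For every $\pi\in\Pi$,*
$$\sum_{t=1}^T\big(\langle q_t,\hat c_t\rangle-\hat c_t(\pi)\big)\le2\Lambda\beta_T+\sum_{t=1}^TS_t.$$

Entropy alone bounds the expected stability cost by $K/\beta_t$, however confident the learner is. We need a bound that shrinks with $z_t$. The difficulty is that $x_t$ may never have appeared before. The next lemma shows that the certificate at level $\ell$ already implies every claim that is doubted little enough.

**Lemma 2 (Certificates Cover Well-Supported Claims).** *Let $D=D(x,b)$ satisfy $q(D)\le2^{-\ell-1}$. Then some certificate attaining $\Phi_\ell(q)$ has the property that every policy in $D$ dissents from at least one of its claims.*

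The optimal certificate changes with $q$, but at each such $q$ it covers $D$. This is enough to supply curvature on all of $D$.

**Lemma 3 (Curvature at Level $\ell$).** *For every claim $(x,b)$ with $D=D(x,b)$, the function $\Phi_\ell-2^\ell H_D$ is convex on the set of distributions with $q(D)\le2^{-\ell-1}$.*

We apply Lemma 3 to the claim that the learner's most likely action is correct, at a level with $2^{-\ell}$ comparable to $z_t$.

**Lemma 4 (Stability).** *Conditionally on the history, $x_t$, and $c_t$, the expectation of $S_t$ is at most $Ku_t/\beta_t$.*

Since $0<u_t\le1$, we have $U_t\ge\sum_{s\le t}u_s$. Hence
$$\sum_{t=1}^T\frac{Ku_t}{\beta_t}=\sqrt{K\Lambda}\sum_{t=1}^T\frac{u_t}{\sqrt{U_t}}\le2\sqrt{K\Lambda\sum_{t=1}^Tu_t}\le2\sqrt{K\Lambda U_T}.$$
Also $2\Lambda\beta_T=2\sqrt{K\Lambda U_T}$. The estimates are unbiased because $q_t$ has full support. Lemmas 1 and 4 and Jensen's inequality therefore give
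$$\mathrm{Reg}_T(\pi)\le4\sqrt{K\Lambda\,\mathbb E[U_T]}.\tag{4}$$
As $U_T\le T$, the first bound in (2) follows.

For the second bound, note that the rounds with $\beta_t<16B$ form an initial segment on which $U_t=t$. There are at most $256B^2\Lambda/K$ of them. Thus
$$U_T\le1+\frac{256B^2\Lambda}{K}+B+8B\sum_{t=1}^Tz_t.$$
For every $\pi$ we have $z_t\le1-p_t(\pi(x_t))$, so $\mathbb E\sum_tz_t\le M(\pi)$. Using $K\ge2$ and $K\Lambda(1+B)\le2\Gamma\le\Gamma^2$, we obtain
$$K\Lambda\,\mathbb E[U_T]\le65\Gamma^2+8\Gamma M(\pi).$$
Substituting into (4) completes the proof of (2).

For (3), write $R=\mathrm{Reg}_T(\pi^\star)$ and assume $R\ge0$, as otherwise there is nothing to prove. A disagreement with $\pi^\star$ in a real round costs at least $\Delta$ in expectation, and a fake round contributes at least $-1$. Hence
$$R\ge\Delta\big(M(\pi^\star)-F\big)-F\ge\Delta M(\pi^\star)-2F.$$
By (2),
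$$R\le33\Gamma+12\sqrt{\frac{\Gamma(R+2F)}{\Delta}}\le33\Gamma+\frac R2+\frac{72\Gamma}{\Delta}+17\sqrt{\frac{\Gamma F}{\Delta}}.$$
Rearranging and using $\Delta\le1$ gives (3). ∎

**Remark 1.** Golrezaei et al. (2020) count regret only on real users. That quantity exceeds $\mathrm{Reg}_T(\pi^\star)$ by at most $F$, so for MLC it is $O(\Gamma/\Delta+F)$. The coefficient of $F$ is an absolute constant.

Combining Theorem 2 with (1) gives the result for sleeping bandits.

**Corollary 1 (Rankings under Adversarial Availability).** *For rankings of $n$ products, MLC has worst-case regret $O(n\sqrt{T\log n})$. In every $(\Delta,F)$-stochastic environment, its regret on real users is $O(n^4\log n\log T/\Delta+F)$.*

## 6. Optimality of MLC

Theorem 1 shows that robust algorithms need the factor $d\log T/\Delta$ on every class. We now show that the remaining factor $K\log N$ cannot be removed in general.

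**Theorem 3 (Matching Lower Bound).** *There are absolute constants $c>0$ and $T_0$ for which the following holds. Let $T\ge T_0$ and $\Delta\le1/8$. Let $k$ be a prime power, and let $r\le m$ be positive integers, with*
$$k^r\ge T^4\qquad\text{and}\qquad k,\ m,\ 1/\Delta\le T^{1/20}.$$
*There are a class with $K=k+1$, $N=1+mk^r$, and $m\le d\le2m$, and a $(\Delta,0)$-stochastic environment, in which every algorithm with worst-case regret at most $T^{2/3}$ satisfies*
$$\mathrm{Reg}_T(\pi^\star)\ge c\,\frac{Kd\log N\log T}{\Delta}.$$

On these classes MLC has worst-case regret $O(T^{0.575})$. It thus meets the hypothesis for large $T$, and by (3) it attains the lower bound up to a constant.

**(Proof Sketch).** The class has one default policy and $m$ families of challengers. Each family departs from the default in its own block of time. We divide each block into $\Omega(\log T)$ windows of geometrically growing length, a device also used by Auer and Chiang (2016). In any window, the adversary can favor one challenger for long enough to erase its earlier losses. The challengers' recommendations are pairwise independent, so detecting this requires $\Omega(K\log N/\Delta^2)$ departures from the default. The learner must pay for them in every window of every block. Appendix C gives the proof.

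## 7. Concluding Remarks

Logarithmic regret and full adversarial robustness are compatible under adversarial contexts, and the optimal stochastic rate in the worst case over classes is $\Theta(Kd\log N\log T/\Delta)$. The proof needs only that a short list of comparisons at each level implies every comparison the learner currently trusts.

Our guarantees hold in expectation, and the logarithmic bound requires a unique best action in real rounds. For a particular class, Theorems 1 and 2 can differ by a factor of order $K\log N$. For rankings, the right power of $n$ lies between two and four. Finding it, and identifying classes for which MLC has an efficient implementation, remain open.

## Appendix A. Proof of Theorem 1

We use two standard facts. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $\mathcal E$. Also, for $\mu\in[3/8,5/8]$,
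$$\mathrm{KL}\big(\mathrm{Ber}(\mu+\delta)\,\|\,\mathrm{Ber}(\mu)\big)\le\frac{\delta^2}{\mu(1-\mu)}\le5\delta^2.\tag{5}$$

Let $\tau=\lfloor T/m\rfloor$. Environment $P_0$ presents $x_1,\dots,x_m$ in blocks of $\tau$ rounds and repeats $x_m$ in any remaining rounds. Losses are independent Bernoulli variables, with mean $1/2$ for the action of $\pi^\star$ and $1/2+\Delta$ for all other actions.

Environment $P_i$ differs in two ways. Action $\pi_i(x_i)$ has mean $1/2-\Delta$ in block $i$, and all losses after that block are zero.

Let $Y_i$ count the plays of $\pi_i(x_i)$ in block $i$. Under $P_0$, comparison with $\pi^\star$ gives $W\ge\frac{\Delta\tau}2P_0(Y_i\ge\tau/2)$. Under $P_i$, the policy $\pi_i$ is optimal in every round, because it agrees with $\pi^\star$ on the earlier blocks. Hence $W\ge\frac{\Delta\tau}2P_i(Y_i<\tau/2)$.

By the chain rule and (5), the divergence between the transcripts through block $i$ is at most $20\Delta^2\,\mathbb E_0[Y_i]$. Therefore
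$$\frac{4W}{\Delta\tau}\ge\frac12\exp\big(-20\Delta^2\,\mathbb E_0[Y_i]\big).$$
Solving for $\mathbb E_0[Y_i]$ and using $\mathrm{Reg}_T(\pi^\star)\ge\Delta\sum_i\mathbb E_0[Y_i]$ proves the bound.

For rankings, call $\lfloor n/2\rfloor$ products good and the rest bad, and let $\pi^\star$ put the good products first. Use one context $\{g,b\}$ for each good $g$ and bad $b$. Its witness lists the other good products, then $b$, then $g$, then the other bad products. Among these contexts, the witness disagrees with $\pi^\star$ only on $\{g,b\}$. We thus have an eluder sequence of length $\lfloor n^2/4\rfloor$. Under $P_0$, good products always have mean $1/2$ and bad products always have mean $1/2+\Delta$. ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 1

The function $J_t$ is continuous and strictly convex, so it has a unique minimizer. Suppose that $q_t$ has a zero coordinate, and move a fraction $\varepsilon$ of the way toward the uniform distribution. The entropy term falls by $\Omega(\varepsilon\log(1/\varepsilon))$. The other terms are convex and bounded, so they rise by at most $O(\varepsilon)$. This contradicts minimality for small $\varepsilon$.

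By the definition of $S_t$,
$$\min_q\{J_t(q)+\langle q,\hat c_t\rangle\}=J_t(q_t)+\langle q_t,\hat c_t\rangle-S_t.$$
For $t<T$, the left side is at most $J_{t+1}(q_{t+1})$, since $\beta_{t+1}\ge\beta_t$ and $\psi\ge0$. For $t=T$, evaluating at the point mass on $\pi$ bounds it by $\sum_t\hat c_t(\pi)+2\Lambda\beta_T$. Summing over $t$ and using $J_1(q_1)\ge0$ proves the lemma. ∎

### B.2. Proof of Lemma 2

We first show that $(x,b)$ has positive score. Let $s=2^\ell q(D)\le1/2$. If $s=0$, the score is $\Lambda$. Otherwise, Jensen's inequality gives
$$\sum_{\pi\in D}f\big(2^\ell q(\pi)\big)\le s\Big(\Lambda+\log\frac Ns\Big)\le\frac{\Lambda+\log(2N)}2<\Lambda.$$
The middle step holds because $s\mapsto s(\Lambda+\log(N/s))$ is increasing on $(0,1]$.

Now take a certificate attaining $\Phi_\ell(q)$. If some policy in $D$ dissented from none of its claims, appending $(x,b)$ would produce a certificate with a larger score. This is impossible. ∎

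### B.3. Proof of Lemma 3

Let $\mathcal Q=\{q:q(D)\le2^{-\ell-1}\}$ and $\Psi=\Phi_\ell-2^\ell H_D$. Fix $q^0\in\mathcal Q$, and let $\mathcal C$ be the certificate given by Lemma 2 at $q^0$. Let $m_\pi$ be the number of its claims from which $\pi$ dissents, so that $m_\pi\ge1$ for $\pi\in D$. Define
$$G(q)=|\mathcal C|\Lambda-\sum_{\pi\in\Pi}m_\pi f\big(2^\ell q(\pi)\big)-2^\ell H_D(q).$$
Then $G\le\Psi$ everywhere, with equality at $q^0$.

We check that $G$ is convex on $\mathcal Q$. For $\pi\notin D$, the term $-m_\pi f(2^\ell q(\pi))$ is convex. For $\pi\in D$ and $q\in\mathcal Q$, we have $2^\ell q(\pi)\le1/2$. The terms involving $q(\pi)$ therefore add up to
$$(m_\pi-1)\,2^\ell q(\pi)\log q(\pi)$$
plus a linear function, which is also convex.

Thus, at every point of $\mathcal Q$, the function $\Psi$ equals a convex function that lies below it on $\mathcal Q$. It is the pointwise supremum of these functions, and so it is convex on $\mathcal Q$. ∎

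### B.4. Proof of Lemma 4

Write $\kappa(y,y')=y\log(y/y')-y+y'$, and let $\mathbb E_t$ be the conditional expectation in the lemma.

**Step 1: Two inequalities.** Suppose that $J_t-\gamma H_D$ is convex on a convex set $\mathcal Q$ containing $q_t$, where $\gamma>0$. We claim that
$$J_t(q)-J_t(q_t)\ge\gamma\sum_{\pi\in D}\kappa\big(q(\pi),q_t(\pi)\big)\qquad\text{for all }q\in\mathcal Q.\tag{6}$$
Put $G=J_t-\gamma H_D$ and $q^\varepsilon=q_t+\varepsilon(q-q_t)$. Minimality of $q_t$ and convexity of $G$ give
$$0\le\varepsilon\big(G(q)-G(q_t)\big)+\gamma\big(H_D(q^\varepsilon)-H_D(q_t)\big).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Since $q_t$ has full support, we get $G(q)-G(q_t)\ge-\gamma\langle\nabla H_D(q_t),q-q_t\rangle$, which rearranges to (6).

Next, for $y'>0$ and $g\ge-\gamma$,
$$\sup_{y\ge0}\big\{(y'-y)g-\gamma\kappa(y,y')\big\}=\gamma y'\Big(e^{-g/\gamma}-1+\frac g\gamma\Big)\le\frac{y'g^2}{\gamma}.\tag{7}$$

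**Step 2: The case $u_t=1$.** Apply (6) with $D=\Pi$, $\gamma=\beta_t$, and $\mathcal Q$ the whole simplex. Since $\hat c_t\ge0$, inequality (7) yields
$$\mathbb E_t[S_t]\le\frac1{\beta_t}\sum_\pi q_t(\pi)\,\mathbb E_t[\hat c_t(\pi)^2]\le\frac K{\beta_t}.$$

**Step 3: Choosing a level when $u_t<1$.** In this case $\beta_t\ge16B$, $z_t<1/8$, and $u_t=B(8z_t+1/T)$. Let $b$ maximize $p_t$ and set $D=D(x_t,b)$, so that $q_t(D)=z_t$. If $D$ is empty, then $\hat c_t$ is constant and $S_t=0$. Assume from now on that $D$ is nonempty.

Let $\ell$ be the largest level in $[L]$ with $z_t\le2^{-\ell-2}$. Level $1$ qualifies. Either $\ell=L$ or $z_t>2^{-\ell-3}$, so
$$2^{-\ell}\le8z_t+1/T.\tag{8}$$
By Lemma 3 and the convexity of the other terms of $J_t$, inequality (6) holds with
$$\gamma=2^\ell\beta_t/B\ge16\cdot2^\ell,\qquad\mathcal Q=\{q:q(D)\le2^{-\ell-1}\}.$$

Define $g(\pi)=\hat c_t(\pi)-c_t(b)\,\mathbb I\{a_t=b\}/p_t(b)$. This vector vanishes outside $D$ and is at least $-8/7$ everywhere. It differs from $\hat c_t$ by a constant, so $S_t=\max_qA(q)$, where
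$$A(q)=\langle q_t-q,g\rangle-\big(J_t(q)-J_t(q_t)\big).$$
The function $A$ is concave on the simplex, and $A(q_t)=0$.

**Step 4: The maximum lies in $\mathcal Q$.** Suppose $q(D)=2^{-\ell-1}$. Then $\langle q_t,g\rangle\le\langle q_t,\hat c_t\rangle\le1$ and $-\langle q,g\rangle\le\frac87\cdot\frac14$. By (6), the log-sum inequality, and the fact that $\kappa(y,\cdot)$ decreases on $(0,y]$,
$$J_t(q)-J_t(q_t)\ge\gamma\,\kappa\big(2^{-\ell-1},2^{-\ell-2}\big)\ge16\Big(\frac{\log2}2-\frac14\Big)>\frac32.$$
Hence $A(q)<0$. The segment from $q_t$ to any distribution outside $\mathcal Q$ passes through such a point. By concavity, $A$ is negative outside $\mathcal Q$.

**Step 5: The second moment.** Applying (6) and (7) on $\mathcal Q$ gives
$$S_t\le\frac1\gamma\sum_{\pi\in D}q_t(\pi)g(\pi)^2.$$
If $\pi(x_t)=a\ne b$, then $\mathbb E_t[g(\pi)^2]\le1/p_t(a)+1/p_t(b)$. Together with (8), this yields
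$$\mathbb E_t[S_t]\le\frac1\gamma\Big(K-1+\frac{z_t}{1-z_t}\Big)\le\frac{KB\,2^{-\ell}}{\beta_t}\le\frac{Ku_t}{\beta_t}.\qquad∎$$

## Appendix C. Proof of Theorem 3

**The class.** The actions are the elements of the field $\mathbb F_k$ and a default action $\bot$. Contexts are pairs $(i,v)\in[m]\times\mathbb F_k^r$, and we call $i$ the *type*. Policy $\pi_0$ always plays $\bot$. For $i\in[m]$ and $\theta\in\mathbb F_k^r$, policy $\pi_{i,\theta}$ plays $\theta\cdot v$ at $(i,v)$ and plays $\bot$ at all other types. Write $\Theta=k^r$.

One context of each type gives an eluder sequence for $\pi_0$, so $d\ge m$. For the upper bound, consider an eluder sequence for any reference policy.

- If the reference plays $\bot$ on type $i$, a witness for a type-$i$ context disagrees with it on all type-$i$ contexts. That type therefore appears at most once.
- If the reference is $\pi_{i,\theta}$, each type-$i$ context after the first has a witness of the form $\pi_{i,\theta'}$. The vector $\theta-\theta'$ is orthogonal to the earlier type-$i$ vectors but not to the current one. The current vector thus lies outside their span, and type $i$ appears at most $r+1$ times.

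Hence $d\le m+r\le2m$.

**The stochastic environment.** Environment $P_0$ has $m$ blocks of $\lfloor T/m\rfloor$ rounds, and any remaining rounds extend the last block. In block $i$, the context is $(i,v_t)$ with $v_t$ independent and uniform. Losses are independent Bernoulli variables, with mean $1/2$ for $\bot$ and $\mu=1/2+\Delta$ for every other action. The optimal policy is $\pi_0$. Call a round a *query* if $a_t\ne\bot$. Each query costs $\Delta$ in expectation.

A *window* consists of rounds $s+1,\dots,8s$ of a block, where $s=8^j\lceil T^{3/4}\rceil$ for an integer $j\ge0$ and $8s\le\lfloor T/m\rfloor$. The windows are disjoint, and there are $\Omega(m\log T)$ of them. Set
$$h=\Big\lfloor\frac{k\log\Theta}{4000\Delta^2}\Big\rfloor.$$
The assumptions give $h\le T^{1/4}\le s$.

We will show that each window has more than $h$ queries with probability at least $1/2$ under $P_0$. The regret is then $\Omega(mk\log\Theta\log T/\Delta)$. This proves the theorem, because $d\le2m$, $K\le2k$, and $\log N\le2\log\Theta$.

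Fix a window in block $i$, and let $\mathcal E$ be the event that it has at most $h$ queries. Suppose for a contradiction that $P_0(\mathcal E)>1/2$.

**The alternatives.** For $a\in\mathbb F_k$, let $\xi_\theta(v,a)=\mathbb I\{a=\theta\cdot v\}-1/k$. Environment $P_\theta$ agrees with $P_0$ before the window. Within the window, action $a\ne\bot$ has mean $\mu-4\Delta\,\xi_\theta(v_t,a)$, and $\bot$ is unchanged. After the window, all losses are zero.

Under $P_\theta$, compare the learner with $\pi_{i,\theta}$. Earlier blocks contribute nonnegative regret, and the first $s$ rounds of block $i$ contribute at least $-\Delta s$. Within the window, $\pi_{i,\theta}$ is optimal and beats $\bot$ by at least $\Delta$. On $\mathcal E$, the learner plays $\bot$ there at least $6s$ times. So
$$\mathrm{Reg}_T(\pi_{i,\theta})\ge\Delta s\big(6P_\theta(\mathcal E)-1\big).$$
Since $\Delta s\ge T^{0.7}>T^{2/3}$, it suffices to find $\theta$ with $P_\theta(\mathcal E)\ge1/3$.

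**Stopped likelihood ratios.** Start each $Z_\theta$ at $1$. Call $\theta$ *active* in a round of the window if, at the start of that round, $Z_\theta\le\Theta^{1/4}$ and the window has had fewer than $h$ queries. When $\theta$ is active and a query returns loss $y$, multiply $Z_\theta$ by the Bernoulli likelihood ratio
$$1-4\Delta\,\xi_\theta(v_t,a_t)\,\frac{y-\mu}{\mu(1-\mu)}.$$
This defines a positive martingale under $P_0$. From now on $Z_\theta$ denotes its final value, and $\tilde P_\theta$ is the law with density $Z_\theta$ relative to $P_0$.

On $\mathcal E\cap\{Z_\theta\le\Theta^{1/4}\}$, the index $\theta$ was active at every query of the window. On this event $Z_\theta$ is the likelihood ratio of $P_\theta$ to $P_0$ through the end of the window. Therefore
$$P_\theta(\mathcal E)\ge\tilde P_\theta(\mathcal E)-\tilde P_\theta\big(Z_\theta>\Theta^{1/4}\big).\tag{9}$$
We bound the averages over $\theta$ of the two terms on the right.

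For active $\theta$, let $\omega_{t,\theta}$ be the value of its martingale at the start of round $t$, divided by $\Theta$. For inactive $\theta$, let $\omega_{t,\theta}=0$. These weights are determined before $v_t$ is drawn and are at most $\Theta^{-3/4}$. Set $Y_t(a)=\sum_\theta\omega_{t,\theta}\,\xi_\theta(v_t,a)$. We have
$$\sum_{a\in\mathbb F_k}\xi_\theta(v,a)\,\xi_{\theta'}(v,a)=\mathbb I\{(\theta-\theta')\cdot v=0\}-\frac1k,$$
which has mean zero over uniform $v$ when $\theta\ne\theta'$. It follows that
$$\mathbb E_0\sum_aY_t(a)^2\le\mathbb E_0\sum_\theta\omega_{t,\theta}^2\le\Theta^{-1/2}\le T^{-2}.\tag{10}$$

**The first term of (9).** Let $\bar Z=\Theta^{-1}\sum_\theta Z_\theta$. In a query round, the averaged martingale changes by $-4\Delta Y_t(a_t)(y-\mu)/(\mu(1-\mu))$, whose conditional second moment is at most $80\Delta^2Y_t(a_t)^2$. Martingale increments are orthogonal, so (10) gives
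$$\mathbb E_0(\bar Z-1)^2\le80\Delta^2/T\le2/T.$$
Consequently,
$$\frac1\Theta\sum_\theta\tilde P_\theta(\mathcal E)=\mathbb E_0\big[\bar Z\,\mathbb I_{\mathcal E}\big]\ge\frac12-\sqrt{\frac2T}.\tag{11}$$

**The second term of (9).** By the chain rule and (5),
$$\frac1\Theta\sum_\theta\tilde{\mathbb E}_\theta\log Z_\theta\le80\Delta^2\sum_t\mathbb E_0\Big[\mathbb I\{a_t\ne\bot\}\sum_\theta\omega_{t,\theta}\,\xi_\theta(v_t,a_t)^2\Big].$$
The identity $\xi_\theta^2=(1-\frac2k)\xi_\theta+\frac1k(1-\frac1k)$ bounds the inner sum by $|Y_t(a_t)|+\frac1k\sum_\theta\omega_{t,\theta}$.

By (10), the terms $|Y_t(a_t)|$ contribute at most $1$ in total. The quantity $\sum_t\mathbb E_0[\mathbb I\{a_t\ne\bot\}\sum_\theta\omega_{t,\theta}]$ is the average over $\theta$ of the expected number of active queries under $\tilde P_\theta$, so it is at most $h$. Thus
$$\frac1\Theta\sum_\theta\tilde{\mathbb E}_\theta\log Z_\theta\le80\Delta^2\Big(\frac hk+1\Big)\le\frac{\log\Theta}{50}+2.$$
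Moreover, $\tilde{\mathbb E}_\theta(\log Z_\theta)^-=\mathbb E_0[Z_\theta(\log Z_\theta)^-]\le1$. Markov's inequality applied to $(\log Z_\theta)^+$ now gives
$$\frac1\Theta\sum_\theta\tilde P_\theta\big(Z_\theta>\Theta^{1/4}\big)\le0.08+\frac{12}{\log\Theta}.\tag{12}$$

Since $\Theta\ge T^4$, inequalities (9), (11), and (12) show that the average of $P_\theta(\mathcal E)$ exceeds $1/3$ once $T$ is larger than an absolute constant. This is the required contradiction. ∎
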